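\documentclass[reqno]{amsart}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\CD}[1]{\mathbb{CD}(#1, d)}
\newcommand{\Pol}[1]{P^{#1}_d}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{An elementary proof of Wasserstein stability for Christoffel-Darboux persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Roos Hoefgeest and Slot associate a persistence module to a point cloud in $[-1,1]^n$ by means of its Christoffel polynomial of degree $d$. Their main theorem says that this polynomial, and with it the module, is stable in the Wasserstein distance. Their proof combines a perturbation analysis of moment matrices with the multivariate Markov inequality. In this paper we give a short, self-contained proof that uses neither: it needs only the Cauchy-Schwarz inequality and the termwise differentiation of a cosine sum. The constant improves from $4\binom{n+d}{d}d^2$ to $4\sqrt{n}\,d^3$. As a complement, we show that the same proof yields the constant $2d^2$ if Markov's inequality is allowed, and that this value is optimal for all $n$ and $d$.
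\end{abstract}

\maketitle

\section{Introduction}

Persistent homology describes the shape of a point cloud by following the sublevel sets of a function which is small near the data. The usual choice of function is the distance to the cloud, but a single outlier can change this function drastically. A remedy is to view the cloud as a probability measure, and to look for a function that varies continuously with this measure in the \emph{Wasserstein distance} $d_W$. Chazal et al.~\cite{CCM} show that the \emph{distance-to-measure} has such a property, and Buchet et al.~\cite{BCOS} study its persistent homology.

Roos Hoefgeest and Slot~\cite{RHS} work instead with the logarithm of the \emph{Christoffel polynomial} $\Pol{\mu}$, whose use in data analysis is developed by Lasserre, Pauwels and Putinar~\cite{LPP}. Their main theorem~\cite[Thm.~16]{RHS} concerns non-degenerate empirical measures $\mu, \nu$ on $[-1,1]^n$. It states that:
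\begin{equation} \label{EQ:stab}
    |\Pol{\mu}(\z) - \Pol{\nu}(\z)| \leq C \cdot \|\Pol{\mu}\|_\infty \cdot d_W(\mu, \nu) \cdot \Pol{\nu}(\z) \quad (\z \in \R^n),
\end{equation}
where $C = C_{n,d} := 4 \, s(n,d) \, d^2$ and $s(n,d) := \binom{n+d}{d}$. All of their Wasserstein stability bounds for persistence diagrams are derived from~\eqref{EQ:stab}.

The proof in~\cite[App.~A]{RHS}, modelled on~\cite[Sec.~6.2]{LPP}, is the only one we know of. It expresses $\Pol{\nu}$ through the inverse of the moment matrix $M$ of $\nu$ in a $\mu$-orthonormal basis, and uses a square root of $M$ to reduce to the operator norm of $M - \mathrm{Id}$. This norm is bounded by row sums. Each entry is then estimated by integrating a Lipschitz bound against a transport plan. The Lipschitz bound comes from the extension of the Markov brothers' inequality to several variables~\cite{Harris, Skalyga}, a substantial result which is quoted there.

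\subsection{Contributions and outline}
We prove~\eqref{EQ:stab} by following a single polynomial $p$ with $\int p^2 d\mu = 1$. There are three steps:
\begin{enumerate}
    \item \textbf{Size.} By Cauchy-Schwarz, $p^2 \leq \|\Pol{\mu}\|_\infty$ on the cube.
    \item \textbf{Transport.} A crude bound on $\nabla p$ then shows that $\int p^2 d\nu$ is close to $1$.
    \item \textbf{Maximization.} Taking the maximum of $p(\z)^2$ and of $p(\z)^2 / \int p^2 d\nu$ over all such $p$ gives~\eqref{EQ:stab}.
\end{enumerate}

\subsection*{An elementary proof.}
As there are no matrix entries to add up, the factor $s(n,d)$ never appears. This saving is what makes Markov's inequality unnecessary: we can bound $\nabla p$ by the triangle inequality and still stay below $C_{n,d}$. The whole argument consists of formula~\eqref{EQ:max}, Lemma~\ref{LEM:gradient} and the proof of Theorem~\ref{THM:main} in Section~\ref{SEC:stability}. It quotes no results from the literature.

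\subsection*{The optimal constant.}
In Section~\ref{SEC:example}, we show that the smallest valid constant in~\eqref{EQ:stab} is $2d^2$, in every dimension. This complement does quote Markov's inequality, and nothing else depends on it.

\subsection*{Relation to earlier work.}
The idea of integrating a Lipschitz bound for polynomials against a transport plan is taken from~\cite{RHS}. The extremal formula~\eqref{EQ:max} is classical, as is its use for comparing two measures. It is recalled in~\cite[Sec.~2.2]{RHS}, but not used in the stability proof there. Lemma~\ref{LEM:gradient} is a textbook estimate on Chebyshev expansions. Christoffel polynomials of measures with nearby moments are compared by Beckermann et al.~\cite[Sec.~3]{BPSS} and, for random samples, by Vu et al.~\cite{VBP}. Recently, Chan and Ang~\cite[Thm.~2]{CA} gave a Wasserstein bound for moment matrices which also avoids entrywise estimates. It is an absolute bound in a fixed basis, and they do not treat the Christoffel polynomial.

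\section{Background}

\subsection*{Notations and conventions.}
We fix $n, d \geq 1$ (for $d = 0$, both sides of~\eqref{EQ:stab} vanish), and put $Q := [-1,1]^n$. The space $\R[\x]_d$ consists of the real polynomials in $\x = (x_1, \ldots, x_n)$ of total degree at most $d$; its dimension is $s(n,d)$. The norm $\|\cdot\|_\infty$ is the supremum norm on $Q$. The Chebyshev polynomials are defined by $T_k(\cos\theta) = \cos k\theta$. A \emph{measure} is always a Borel probability measure on $Q$. The main example is the \emph{empirical measure} $\frac{1}{N}\sum_{i=1}^N \delta_{X_i}$ of samples $X_1, \ldots, X_N \in Q$.

\subsection{Wasserstein distance}
A \emph{transport plan} from $\mu$ to $\nu$ is a probability measure $\gamma$ on $Q \times Q$ with marginals $\mu$ and $\nu$. The Wasserstein distance is the least cost of such a plan:
\[
    d_W(\mu, \nu) := \inf_\gamma \int \|\x - \y\|_2 \, d\gamma(\x, \y).
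\]

\subsection{The Christoffel polynomial}
For a measure $\mu$, write $\|p\|_\mu^2 := \int p^2 d\mu$.

\begin{definition}
The measure $\mu$ is \emph{non-degenerate} if $\|p\|_\mu > 0$ for all nonzero $p \in \R[\x]_d$. Its \emph{Christoffel polynomial} is then $\Pol{\mu} := \sum_\alpha b_\alpha^2$, where $(b_\alpha)$ is any basis of $\R[\x]_d$ which is orthonormal in $L^2(\mu)$.
\end{definition}

If $p = \sum_\alpha c_\alpha b_\alpha$, then $\|p\|_\mu^2 = \sum_\alpha c_\alpha^2$. Cauchy-Schwarz thus gives $p(\z)^2 \leq \|p\|_\mu^2 \cdot \Pol{\mu}(\z)$, with equality for $c_\alpha = b_\alpha(\z)$. That is:
\begin{equation} \label{EQ:max}
    \Pol{\mu}(\z) = \max_{0 \neq p \in \R[\x]_d} \frac{p(\z)^2}{\|p\|_\mu^2} \quad (\z \in \R^n).
\end{equation}
In particular, $\Pol{\mu}$ does not depend on the basis, and the choice $p = 1$ shows that $\Pol{\mu} \geq 1$.

\subsection{Persistent homology}
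For a continuous function $f : Q \to \R$, let $\mathrm{PH}_*(Q, f)$ be the persistence module formed by the homology (over a fixed field) of the sets $\{\x \in Q : f(\x) \leq t\}$, $t \in \R$. The module introduced in~\cite{RHS} is:
\[
    \CD{\mu} := \mathrm{PH}_*(Q, \, \log \Pol{\mu}).
\]
The function $\log \Pol{\mu}$ has the same sublevel sets as a polynomial. It is therefore \emph{tame}: the homology of these sets is finite-dimensional, and changes at only finitely many levels. We write $\Dgm$ for the persistence diagram in any fixed homological degree, and $d_B$ for the bottleneck distance. To translate~\eqref{EQ:stab} into a statement on diagrams, we use the same standard result as~\cite{RHS}.

\begin{theorem}[\cite{CEH}] \label{THM:bottleneck}
If $f, g : Q \to \R$ are continuous and tame, then:
\[
    d_B\big(\Dgm(\mathrm{PH}_*(Q, f)),~\Dgm(\mathrm{PH}_*(Q, g))\big) \leq \|f - g\|_\infty.
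\]
\end{theorem}

\section{Stability of the Christoffel polynomial} \label{SEC:stability}

In this section, we prove the following result and record its consequences for the module $\CD{\mu}$.

\begin{theorem} \label{THM:main}
Let $\mu, \nu$ be non-degenerate measures, and let $C := 4\sqrt{n}\,d^3$. Then:
\[
    |\Pol{\mu}(\z) - \Pol{\nu}(\z)| \leq C \cdot \|\Pol{\mu}\|_\infty \cdot d_W(\mu, \nu) \cdot \Pol{\nu}(\z) \quad (\z \in \R^n).
\]
\end{theorem}

The space $\R[\x]_d$ contains the $nd$ monomials $x_i^k$ with $1 \leq i \leq n$ and $1 \leq k \leq d$. Hence $\sqrt{n}\,d \leq s(n,d)$, so that $C \leq C_{n,d}$ and Theorem~\ref{THM:main} implies~\cite[Thm.~16]{RHS}.

\subsection{An elementary proof}
We begin with the bound on the gradient.

\begin{lemma} \label{LEM:gradient}
Let $L := 2\sqrt{n}\,d^3$. Then $\|\nabla p(\x)\|_2 \leq L \cdot \|p\|_\infty$ for all $p \in \R[\x]_d$ and $\x \in Q$.
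\end{lemma}

\begin{proof}
Fix all coordinates but one in $[-1,1]$, and write the resulting univariate polynomial as $q = \sum_{k=0}^d a_k T_k$. For $k \geq 1$, we have:
\[
    |a_k| = \Big| \frac{2}{\pi} \int_0^\pi q(\cos\theta) \cos k\theta \, d\theta \Big| \leq 2\|p\|_\infty,
    \quad \text{and} \quad
    |T_k'(\cos\theta)| = k \, \Big| \frac{\sin k\theta}{\sin\theta} \Big| \leq k^2.
\]
Summing over $1 \leq k \leq d$ gives $|q'| \leq 2d^3 \|p\|_\infty$ on $[-1,1]$. This bounds each of the $n$ entries of $\nabla p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
Note that $C = 2L$, and put $\eta := 2L \cdot \|\Pol{\mu}\|_\infty \cdot d_W(\mu, \nu)$. Let $p \in \R[\x]_d$ with $\|p\|_\mu = 1$. By~\eqref{EQ:max}, we have $\|p\|_\infty^2 \leq \|\Pol{\mu}\|_\infty$. As $\nabla(p^2) = 2p \nabla p$ and $Q$ is convex, Lemma~\ref{LEM:gradient} gives:
\[
    |p(\y)^2 - p(\x)^2| \leq 2L \cdot \|\Pol{\mu}\|_\infty \cdot \|\x - \y\|_2 \quad (\x, \y \in Q).
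\]
Integrating against a transport plan from $\mu$ to $\nu$, and taking the infimum over all plans, we get:
\[
    \big| \|p\|_\nu^2 - 1 \big| \leq \eta.
\]
Now multiply by $p(\z)^2 / \|p\|_\nu^2$, which is at most $\Pol{\nu}(\z)$ by~\eqref{EQ:max}:
\[
    \Big| \, p(\z)^2 - \frac{p(\z)^2}{\|p\|_\nu^2} \, \Big| \leq \eta \cdot \Pol{\nu}(\z).
\]
This holds for every $p$ with $\|p\|_\mu = 1$, so the maxima of the two terms on the left over all such $p$ also differ by at most $\eta \cdot \Pol{\nu}(\z)$. Since the quotient in~\eqref{EQ:max} is unchanged by scaling $p$, these maxima are $\Pol{\mu}(\z)$ and $\Pol{\nu}(\z)$.
\end{proof}

\subsection{Consequences for the persistence module}
The global and local bounds on persistence diagrams now follow in the same way as in~\cite{RHS}. For completeness, we include the deduction in Appendix~\ref{APP:proofs}.

\begin{corollary} \label{COR:diagrams}
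Let $\mu, \nu$ and $C$ be as in Theorem~\ref{THM:main}. Then:
\begin{align*}
    d_B\big(\Dgm(\CD{\mu}),~\Dgm(\CD{\nu})\big)
    &\leq \|\log \Pol{\mu} - \log \Pol{\nu}\|_\infty \\
    &\leq \log\big(1 + C \cdot \max\{\|\Pol{\mu}\|_\infty, \|\Pol{\nu}\|_\infty\} \cdot d_W(\mu, \nu)\big).
\end{align*}
If moreover $C \cdot \|\Pol{\mu}\|_\infty \cdot d_W(\mu, \nu) \leq 1/2$, then $\|\Pol{\nu}\|_\infty \leq 2\|\Pol{\mu}\|_\infty$, so the maximum may be replaced by $2\|\Pol{\mu}\|_\infty$.
\end{corollary}

Since $C \leq C_{n,d}$, this contains Propositions~18 and~19 of~\cite{RHS}.

\section{The optimal constant} \label{SEC:example}

The proof of Theorem~\ref{THM:main} gives~\eqref{EQ:stab} with $C = 2L$ for \emph{any} constant $L$ for which Lemma~\ref{LEM:gradient} holds. Markov's inequality for real normed spaces (Sarantopoulos~\cite{Sarantopoulos}, see also~\cite{Harris, Skalyga}), applied to the norm with unit ball $Q$, states that:
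\[
    |\nabla p(\x) \cdot \vv| \leq d^2 \cdot \|p\|_\infty \quad (p \in \R[\x]_d,~\x, \vv \in Q).
\]
As $Q$ contains all Euclidean unit vectors, we may take $L = d^2$. Theorem~\ref{THM:main} and Corollary~\ref{COR:diagrams} thus hold with $C = 2d^2$. No further improvement of the constant in~\eqref{EQ:stab} is possible.

\begin{proposition} \label{PROP:sharp}
Let $n, d \geq 1$ and $C \geq 0$. If~\eqref{EQ:stab} holds for all non-degenerate empirical measures $\mu, \nu$ of finite subsets of $Q$, then $C \geq 2d^2$.
\end{proposition}

The extremal point clouds lie on the hypersurface $T_d(x_1) = 0$, except for a small proportion of outliers, which are moved slightly inward from the boundary of $Q$. We give the computation in Appendix~\ref{APP:proofs}.

\section{Discussion}

We have derived the stability theorem of~\cite{RHS} from the extremal formula~\eqref{EQ:max} and a rough bound on derivatives. The argument gives a smaller constant, and does not require the measures to have finite support.

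\subsection*{Size of the constant.}
For $n = 3$ and $d = 10$, a setting used in the experiments of~\cite{RHS}, one has $C_{n,d} = 114400$. The constant of Theorem~\ref{THM:main} is below $7000$, and the optimal one is $200$.

\subsection*{Algebraic degeneracy.}
Our bounds retain the factor $\|\Pol{\mu}\|_\infty$, which is large when $\mu$ is concentrated near a hypersurface of degree $d$. This reflects the behaviour of the Christoffel polynomial itself: in the examples of Proposition~\ref{PROP:sharp}, this factor tends to infinity while~\eqref{EQ:stab} with $C = 2d^2$ becomes tight. We do not claim that the resulting bounds on the bottleneck distance are sharp.

\appendix
\section{Proofs of the remaining statements} \label{APP:proofs}

\begin{proof}[Proof of Corollary~\ref{COR:diagrams}]
The first inequality is Theorem~\ref{THM:bottleneck}. Let $R$ be the argument of the logarithm on the right-hand side of the second. Applying Theorem~\ref{THM:main} to $(\mu, \nu)$ and to $(\nu, \mu)$ gives $\Pol{\mu} \leq R \cdot \Pol{\nu}$ and $\Pol{\nu} \leq R \cdot \Pol{\mu}$, and we take logarithms. Under the additional assumption, Theorem~\ref{THM:main} gives $\Pol{\nu} - \Pol{\mu} \leq \frac{1}{2}\Pol{\nu}$, that is, $\Pol{\nu} \leq 2\Pol{\mu}$.
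\end{proof}

\begin{proof}[Proof of Proposition~\ref{PROP:sharp}]
Non-degeneracy is an open condition on the sample points, and where it holds, both sides of~\eqref{EQ:stab} depend continuously on these points (by Gram-Schmidt). Letting sample points merge, we see that~\eqref{EQ:stab} holds for all non-degenerate measures with finite support and rational weights.

Let $q(\x) := T_d(x_1)$, let $G \subseteq [-1,1]$ be a set of $d+1$ points, and let $\sigma$ be the uniform measure on the grid
\[
    Z := \{r \in [-1,1] : T_d(r) = 0\} \times G^{n-1}.
\]
Suppose that $p \in \R[\x]_d$ vanishes on $Z$. For each of the $d$ distinct roots $r$ of $T_d$, the polynomial $p(r, \cdot)$ vanishes on $G^{n-1}$, and hence identically. So $q$ divides $p$, and comparing degrees shows that $p \in \R q$.

Now let $\uu \in Q$ with $q(\uu) \neq 0$, and put $V_\uu := \{p \in \R[\x]_d : p(\uu) = 0\}$. Then $\R[\x]_d = \R q \oplus V_\uu$, and $\|\cdot\|_\sigma$ is a norm on $V_\uu$ by the above. Let $S_\uu$ be the sum of the squares of a $\sigma$-orthonormal basis of $V_\uu$. For rational $\varepsilon \in (0,1)$, the measure $\mu_\uu := (1 - \varepsilon)\sigma + \varepsilon \delta_\uu$ satisfies:
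\[
    \|cq + p\|_{\mu_\uu}^2 = \varepsilon \, c^2 q(\uu)^2 + (1 - \varepsilon)\|p\|_\sigma^2 \quad (c \in \R,~p \in V_\uu).
\]
It is therefore non-degenerate, with Christoffel polynomial
\[
    \Pol{\mu_\uu} = \frac{q^2}{\varepsilon \, q(\uu)^2} + \frac{S_\uu}{1 - \varepsilon}.
\]
As $S_\uu$ does not depend on $\varepsilon$, we find that $\varepsilon \Pol{\mu_\uu} \to q^2 / q(\uu)^2$ uniformly on $Q$ as $\varepsilon \to 0$.

Finally, take $\uu = (1, 0, \ldots, 0)$ and $\vv = (t, 0, \ldots, 0)$, where $t \in (0,1)$ and $T_d(t) \neq 0$. Moving the mass $\varepsilon$ from $\uu$ to $\vv$ shows that $d_W(\mu_\uu, \mu_\vv) \leq \varepsilon(1-t)$. So~\eqref{EQ:stab} at $\z = \uu$ gives:
\[
    \Big| \frac{\Pol{\mu_\uu}(\uu)}{\Pol{\mu_\vv}(\uu)} - 1 \Big| \leq C \cdot \|\varepsilon \Pol{\mu_\uu}\|_\infty \cdot (1 - t).
\]
Since $q(\uu) = \|q\|_\infty = 1$, letting $\varepsilon \to 0$ yields $1 - T_d(t)^2 \leq C(1-t)$. Dividing by $1-t$ and letting $t \to 1$, we conclude that $C \geq 2\,T_d(1)\,T_d'(1) = 2d^2$.
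\end{proof}

\end{document}
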